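# What Uniformly Isometric Networks Can Compute: A Sharp Transition at Distortion π/(2 log d) on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Critical orthogonal initializations place the singular values of the input-output Jacobian near 1. Yet the most isometric networks have been observed to train worse and to develop a larger Fisher eigenvalue. We determine what a network can compute while it remains isometric. We assume that its feature map changes distances by a factor in $[1-\varepsilon,1+\varepsilon]$ throughout a ball ten times larger than the data; depth and weights are arbitrary.

For Gaussian inputs of dimension $d$, width $d$ and $\varepsilon=\beta/\log d$, there is a sharp transition at $\beta=\pi/2$ as $d\to\infty$. Below it, the largest fraction of output variance that linear regression cannot explain tends to $\sin^2\beta/(1+\cos^2\beta)$. Above it, every 1-Lipschitz target can be approximated. Both behaviors are attained by tanh networks with scaled orthogonal weights.

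At any width at least $d$, and for data satisfying a Poincaré inequality, readouts of bounded norm are close to functions whose Hessian is exponentially small in $1/\varepsilon$. A converse holds with one extra neuron. The $k$-th nonlinear principal component of the features has size $O(\varepsilon\log(ed/k))$, which is optimal whenever this quantity is at most 1. On Gaussian inputs, every unit readout is within $O(\varepsilon)$ of a Gaussian variable. Consequently, a feed-forward network with an unsaturated last layer that fits a non-Gaussian target has a Fisher eigenvalue of order at least $\varepsilon^{-2}$.

## 1 Introduction

Dynamical isometry, the concentration of the singular values of the input-output Jacobian near 1, makes very deep networks trainable [1–4]. Sokół and Park [5] related this benefit to the largest eigenvalue of the Fisher information matrix (FIM), and asked whether orthogonality should be maintained during training. Their experiments also showed that isometry has a cost. The most isometric networks began with the smallest curvature, but they sharpened the most and learned more slowly.

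Later theory has concentrated on linear networks [6] and on random weights [7, 8]. Methods that enforce isometry during training relax it in order to retain expressivity [9], since an exactly isometric $C^1$ map is affine. This leaves open how much distortion a trained network needs in order to do more than linear regression.

Geometric rigidity suggests an answer. John [10] and Friesecke, James and Müller [11] showed that maps whose Jacobian is close to a rotation are close to rigid motions, and Buchholz and Schölkopf [12] applied this to representation learning. The constants in these results depend on the dimension. Matoušková [13] used logarithmic spirals to show that this dependence is unavoidable for uniform approximation. Kalton [14] then proved the sharp uniform bound $C\varepsilon(1+\log N)$ on the unit ball of $\mathbb R^N$. These estimates compare the error of the whole feature vector with the radius of the data, which is of order $\sqrt d$. A scalar output fluctuates only by $O(1)$, so they say nothing about it unless $\varepsilon$ is polynomially small in $d$.

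In this paper we analyze individual outputs of networks that are $\varepsilon$-isometric on a ball around the data. The main observation is that an output has a well defined slope at every length scale. This slope turns by at most about $2\varepsilon$ radians per unit of logarithmic scale, in any dimension. Between the scale 1 on which an output fluctuates and the radius $\sqrt d$ of the data, it can therefore turn by $\varepsilon\log d$. For Gaussian data and width $d$, a turn of less than a right angle leaves a linear component in every output. A full right angle can flatten the data in one coordinate, which is then free to carry any Lipschitz target (Theorem 1).

We then treat arbitrary widths and data satisfying a Poincaré inequality. We characterize the readouts of bounded norm by their curvature (Theorem 2), and we find the largest possible size of each nonlinear principal component (Theorem 3). For Gaussian data we show that the outputs are nearly Gaussian, which gives a lower bound on the FIM of a trained network (Theorem 4). None of these bounds involves the depth or any randomness of the weights.

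## 2 Background

### 2.1 Formal Description of the Network

Consider a network of width $N$ and depth $L$,

$$x^l=\phi(h^l),\qquad h^l=W^lx^{l-1}+b^l,\qquad x^0=\sqrt q\,X .$$

The data $X$ lie in $\mathbb R^d\subset\mathbb R^N$, and $q>0$ sets the input scale. The *feature map* $f:\mathbb R^N\to\mathbb R^N$ sends $X$ to $x^L/\sqrt q$. Its derivative is the $N\times N$ input-output Jacobian. The output is

$$\hat y=w^g\cdot x^L+b^g=w\cdot f(X)+b^g,\qquad w=\sqrt q\,w^g .$$

We call such a function a *readout* of norm $|w|$. For a Gaussian likelihood of unit variance, the FIM is $G=\mathbb E[\nabla_\theta\hat y\,\nabla_\theta\hat y^\top]$.

An *orthogonal tanh network* has $\phi=\tanh$, and each $W^l$ is a positive multiple of an orthogonal matrix. This is the Stiefel parametrization with trainable gains used in [5]. Apart from the bound on the FIM, our upper bounds hold for every continuous $f$ satisfying the assumption below. They therefore also cover residual networks and normalizing flows.

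### 2.2 Uniform Isometry

Let $B_s$ be the closed ball of radius $s$ about the origin of $\mathbb R^N$. A map is *$\varepsilon$-isometric* on a set if

$$(1-\varepsilon)|x-y|\le|f(x)-f(y)|\le(1+\varepsilon)|x-y|$$

for all $x,y$ in that set. Throughout, $0<\varepsilon\le1/10$ and $\sqrt d\le R\le\infty$.

**Assumption 1.** The feature map is $\varepsilon$-isometric on $B_{10R}$.

For $C^1$ maps, it suffices that the singular values of the Jacobian lie in $[1-\varepsilon,1+\varepsilon]$ on $B_{13R}$. Indeed, path lifting gives a $(1-\varepsilon)^{-1}$-Lipschitz inverse branch on a ball containing $f(B_{10R})$ [15, Ch. 14]. For $R=\infty$ this is Hadamard's global inverse theorem.

**Assumption 2.** The data lie in $B_R\cap\mathbb R^d$, and $\operatorname{Var}\psi(X)\le\mathbb E|\nabla\psi(X)|^2$ for all $\psi\in C^1(\mathbb R^d)$.

Up to scale, this covers uniform distributions on spheres and cubes, as well as Lipschitz images of Gaussians. Bubeck and Sellke [16] use a similar hypothesis.

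By *Gaussian data* we mean that $X$ is the nearest point of $B_R$ to a standard Gaussian $Z\in\mathbb R^d$, where $R\ge2\sqrt d+2\sqrt{\log(1/\varepsilon)}$. Thus $X=Z$ if $R=\infty$. Assumption 2 holds, and Gaussian concentration gives

$$\big\||Z-X|\big\|_2\le2\varepsilon e^{-d/4},\qquad \big\||Z-X|\big\|_4\le C. \tag{1}$$

Here $\|\cdot\|_p$ is the $L^p$ norm of a random variable, and $\|\cdot\|$ is the operator norm. Logarithms are natural. The constants $c,C$, and those implicit in $O(\cdot)$, are universal unless stated otherwise.

## 3 Theoretical results: From the Jacobian spectrum to the function computed

Fix a unit vector $w$ and put $u=w\cdot f$. We begin with three deterministic consequences of Assumption 1, in which all scales are finite. The first assigns a slope to $u$ at each point and scale. It is a version of the approximate linearity of quasi-isometries that goes back to John [10, 15].

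**Lemma 1 (Slopes).** *For $x\in B_{2R}$ and $0<r\le R$ there is $a_r(x)\in\mathbb R^N$ with $\big||a_r(x)|-1\big|\le2\varepsilon$ such that*

$$|u(y)-u(x)-a_r(x)\cdot(y-x)|\le C\varepsilon\big(r+|y-x|^2/r\big)\qquad(y\in B_{10R}). \tag{2}$$

*For any two such points and scales,*

$$|a_r(x)-a_{r'}(x')|\le C\varepsilon\Big(1+\big|\log(r/r')\big|+\log\big(1+|x-x'|/r\big)\Big). \tag{3}$$

**Lemma 2 (Smoothing).** *For $0<r\le R$ there is a smooth $g_r:\mathbb R^d\to\mathbb R$ with $\|\nabla^2g_r\|\le C\varepsilon/r$ everywhere. On $B_R\cap\mathbb R^d$ it satisfies*

$$|g_r-u|\le C\varepsilon r,\qquad|\nabla g_r-\Pi a_r|\le C\varepsilon,$$

*where $\Pi$ is the orthogonal projection onto $\mathbb R^d$.*

**Lemma 3 (Rate of turning).** *Let $N\ge2$, $x\in B_R$ and $0<r\le r'\le R$. Then*

$$\angle\big(a_r(x),a_{r'}(x)\big)\le\big(2\varepsilon+C\varepsilon^{4/3}\big)\log(r'/r)+C\varepsilon^{2/3}.$$

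*Proof.* See Appendices 6.1–6.3. ∎

The constant 2 is that of the logarithmic spiral, which Gutlyanskiĭ and Martio [17] showed to be extremal in the plane. Lemma 3 says that additional dimensions do not help, to leading order.

For a readout $\hat y$ of positive variance, define its *nonlinear fraction*

$$\mathcal N(\hat y)=\frac{\inf_{a,b}\mathbb E(\hat y-a\cdot X-b)^2}{\operatorname{Var}\hat y}.$$

**Theorem 1 (The transition).** *Let $N=d$, let the data be Gaussian, and let $\varepsilon=\beta/\log d$ with $\beta>0$ fixed.*

*(a) If $\beta<\pi/2$, then*

$$\lim_{d\to\infty}\ \sup\mathcal N(\hat y)=\frac{\sin^2\beta}{1+\cos^2\beta}.$$

*The supremum is over all feature maps satisfying Assumption 1 and all their nonconstant readouts, of any norm.*

*(b) If $\beta>\pi/2$, there are $c_\beta,C_\beta>0$ with the following property for all large $d$. For every 1-Lipschitz $h:\mathbb R^d\to\mathbb R$, some feature map satisfying Assumption 1 has a readout of norm at most $C_\beta\log d$ with $\|\hat y-h(X)\|_2\le d^{-c_\beta}$.*

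*If $R<\infty$, both statements remain true within the class of orthogonal tanh networks of width $d$, with depth and $q$ unrestricted.*

*Proof.* See Appendix 6.4 for the upper bound in (a), and Section 4.2 for the rest. ∎

When $N>d$, a spare coordinate is available from the start. The map $(x,t)\mapsto(x,t+\varepsilon h(x))$ then computes any 1-Lipschitz $h$ with a readout of norm $1/\varepsilon$. The natural question at general width therefore concerns readouts of bounded norm.

**Theorem 2 (Characterization by curvature).** *Let the data satisfy Assumption 2.*

*(a) Suppose Assumption 1 holds, at any width $N\ge d$. For every unit $w$ and $\delta\in(0,1]$ there is a smooth $g:\mathbb R^d\to\mathbb R$ with $\|\nabla^2g\|\le\delta$ everywhere, $|\nabla g|\le1+C\varepsilon$ on the data, and*

$$\|w\cdot f(X)-g(X)\|_2\le C\varepsilon\log(e/\delta).$$

*(b) Conversely, let $g$ be smooth with $\mathbb Eg(X)=0$, $|\nabla g|\le1/2$ on the data, and $\|\nabla^2g\|\le\delta\le c$ everywhere. For each $\theta\in(0,1]$ there is a smooth $C\theta/\log(1/\delta)$-isometric diffeomorphism $f$ of $\mathbb R^{d+1}$ with*

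$$\|f_{d+1}(X)-\theta g(X)\|_2\le\theta\delta^{1/4}.$$

*Proof.* See Appendix 6.5 and Section 4.2. ∎

Thus every unit readout is within $O(\eta+\varepsilon)$ of a function of curvature $e^{-\eta/\varepsilon}$, for any $\eta>0$. In the other direction, curvature $e^{-C/\varepsilon}$ is achievable. In particular, consider a sequence of targets in arbitrary dimensions. It can be approximated with vanishing distortion and bounded readout norm if and only if it can be approximated by functions with gradient bounded on the data and vanishing Hessian norm.

We next count nonlinear features. Let $\Sigma$ be the covariance of the residual in the affine least-squares regression of $f(X)$ on $X$. Write its eigenvalues as $\nu_1^2\ge\nu_2^2\ge\cdots$.

**Theorem 3 (Spectrum of the nonlinear part).** *Let $1\le k\le d$.*

*(a) Under Assumptions 1 and 2, at any width $N\ge d$,*

$$\nu_k\le\Big(\frac1k\sum_{j\le k}\nu_j^2\Big)^{1/2}\le C\varepsilon\log\frac{ed}{k}.$$

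*(b) For standard Gaussian $X$ and every $\varepsilon\le1/10$, there are $N\le2d$ and an $\varepsilon$-isometric diffeomorphism of $\mathbb R^N$ with $\nu_k\ge c\min\{1,\varepsilon\log(ed/k)\}$.*

*Proof.* See Appendix 6.6 and Section 4.2. ∎

For $t>C\varepsilon$, at most $ed\,e^{-ct/\varepsilon}$ principal components therefore have nonlinear part of size $t$ or more, however wide the network is.

Our last result has no logarithmic factor. For a square-integrable random variable $y$, let $\gamma(y)$ be the 2-Wasserstein distance from its law to the set of Gaussian laws, including point masses. Balanced $\pm1$ labels have $\gamma(y)^2=1-2/\pi$.

**Theorem 4 (Gaussian outputs and forced sharpening).** *Let the data be Gaussian, and suppose Assumption 1 holds at any width $N\ge d$. Then every readout satisfies*

$$\gamma(\hat y)\le C\varepsilon|w| .$$

*Suppose further that $f$ is a network as in Section 2.1 with $\phi$ nondecreasing and $C^1$. Put $\tau=\min_i\mathbb E\phi'(h_i^L)$. If $\|\hat y-y\|_2\le\gamma(y)/2$ for a target $y$, then*

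$$|w|\ge\frac{c\,\gamma(y)}{\varepsilon},\qquad\lambda_{\max}(G)\ge\frac{c\,\tau^2\gamma(y)^2}{q\,\varepsilon^2}.$$

*Proof.* See Appendix 6.7. ∎

The example preceding Theorem 2 shows that the order $1/\varepsilon$ for $|w|$ cannot be improved.

## 4 Extremal networks

### 4.1 Twists and orthogonal weights

The extremal maps rotate the plane spanned by one coordinate $t$ and the gradient of a slowly curving function $g$. The angle decays logarithmically away from the set $\{t=g=0\}$.

Let $g:\mathbb R^n\to\mathbb R$ be smooth with $\|\nabla^2g\|\le\delta\le1/2$. Fix $\eta\in(0,1/4]$ and a smooth $\Lambda:[0,\infty)\to[0,2]$ vanishing on $[2,\infty)$. Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,\delta^{-\eta}]$, vanishes on $[\delta^{\eta-1},\infty)$, and satisfies

$$|\rho\chi'(\rho)|\le\frac1{(1-3\eta)\log(1/\delta)}.$$

At $z=(x,t)\in\mathbb R^{n+1}$, put

$$p=\nabla g(x),\quad\rho=\sqrt{g(x)^2+t^2},\quad\omega=\Lambda(|p|^2)\chi(\rho),\quad\xi=\begin{pmatrix}-tp\\ g(x)\end{pmatrix},\quad K=\begin{pmatrix}0&-p\\p^\top&0\end{pmatrix}.$$

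The *twist* is the map

$$F(z)=z+\int_0^\omega e^{sK}\xi\,ds .$$

Its last coordinate is

$$F_{n+1}=t\cos(\omega|p|)+g\,\frac{\sin(\omega|p|)}{|p|},\qquad\text{so that}\quad|F_{n+1}|\le|t|+2|g|. \tag{4}$$

**Lemma 4 (Distortion of a twist).** *The map $F$ is a smooth $\varepsilon_0$-isometric diffeomorphism of $\mathbb R^{n+1}$ in each of the following cases.*

*(i) $\eta=1/4$ and $\varepsilon_0=C(\|\Lambda\|_\infty+\|\Lambda'\|_\infty)/\log(1/\delta)\le1/10$.*

*(ii) $\Lambda$ is supported in $[1-\eta,1+\eta]$, $\delta$ is sufficiently small in terms of $\eta$ and $\Lambda$, and*

$$\varepsilon_0=\frac{(1+C\eta)\|\Lambda\|_\infty}{2\log(1/\delta)}.$$

**Lemma 5 (Realization).** *For $N\ge2$, every smooth diffeomorphism of $\mathbb R^N$ is a limit, in $C^1$ on each ball, of feature maps of orthogonal tanh networks of width $N$.*

*Proof.* See Appendices 6.8 and 6.9. ∎

Lemma 5 follows the Lie bracket approach to controllability of deep networks, as in [18]. A $C^1$-small perturbation on a ball changes the distortion there by an arbitrarily small amount. All the maps below can therefore be replaced, on any given ball, by orthogonal tanh networks.

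### 4.2 Attaining the bounds

For Theorem 1, write $Z=(x,t)$ with $x\in\mathbb R^n$ and $n=d-1$. We use two functions $g$. Each has $\mathbb E|p|^2\to1$, $\operatorname{Var}|p|^2=O(1/n)$, and moments of every order bounded in $n$. The event

$$\mathcal E=\big\{\,\big||p|^2-1\big|\le\eta/2,\ \rho\le\delta^{-\eta}\big\}$$

then fails with probability at most $C_\eta/n$. In both cases $\Lambda$ is supported in $[1-\eta,1+\eta]$.

**Theorem 1(a), lower bound.** Fix $\theta\in(0,\beta)$. Take

$$g(x)=\frac{|x|^2-n}{2\sqrt n},\qquad\delta=n^{-1/2}.$$

Let $\Lambda\le\theta$ equal $\theta$ on $[1-\eta/2,1+\eta/2]$. By Lemma 4(ii), the distortion is at most $(1+C\eta)\theta/\log n$. This is less than $\varepsilon$ for small $\eta$ and large $d$.

By (4), $F_d(Z)-(t\cos\theta+g\sin\theta)\to0$ in $L^2$. The function $g$ has variance $1/2$ and is orthogonal to affine functions. Together with (1), this gives

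$$\mathcal N(F_d(X))\to\frac{\tfrac12\sin^2\theta}{\cos^2\theta+\tfrac12\sin^2\theta}=\frac{\sin^2\theta}{1+\cos^2\theta}.$$

Now let $\theta\uparrow\beta$. ∎

**Theorem 1(b).** Fix $\beta'\in(\pi/2,\beta)$. Take

$$g(x)=\sqrt2\,n^{-1/2-\eta}\sum_{j=1}^n\sin(n^\eta x_j),\qquad\delta=\sqrt2\,n^{\eta-1/2}.$$

Then $\|g\|_2\le\sqrt2\,n^{-\eta}$, although $|p|^2=\frac2n\sum_j\cos^2(n^\eta x_j)$ concentrates at 1.

Let $\Lambda(s)\le\pi/(2\sqrt s)$, with equality on $[1-\eta/2,1+\eta/2]$. For small $\eta$ and large $d$, Lemma 4(ii) bounds the distortion by $\beta'/\log d$. On $\mathcal E$ the angle $\omega|p|$ is exactly $\pi/2$, so $F_d=g/|p|$. By (4), Hölder's inequality and (1),

$$\|F_d(X)\|_2\le C_\eta d^{-\eta}.$$

Let $\tilde h$ be smooth and 1-Lipschitz with $|\tilde h-h|\le1/d$. Put

$$f=F+\kappa\tilde h\,e_d,\qquad\kappa=\frac{\beta-\beta'}{2\log d}.$$

This diffeomorphism has distortion less than $\varepsilon$. Its readout $f_d/\kappa=\tilde h+F_d/\kappa$ has the required norm and accuracy.

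In both parts the distortion is strictly less than $\varepsilon$, so Lemma 5 gives the last assertion of Theorem 1. ∎

**Theorem 2(b).** Take $\eta=1/4$ and $\Lambda(s)=\arcsin(\theta\sqrt s)/\sqrt s$ for $s\le1/4$, cut off smoothly before $s=1/2$. Then $\|\Lambda\|_\infty+\|\Lambda'\|_\infty\le C\theta$, and Lemma 4(i) applies.

On the data $t=0$. By (4), $F_{d+1}$ lies between $0$ and $\theta g$, and it equals $\theta g$ when $|g|\le\delta^{-1/4}$. Assumption 2 applied to $g$ and to $g^2$ gives $\mathbb Eg^4\le1$. The squared error is therefore at most $\theta^2\delta^{1/2}$. ∎

**Theorem 3(b).** Let $m=\lfloor d/k\rfloor$, and let $m_0$ be a large constant. If $m\le m_0$, the map $f_i(x)=x_i+\varepsilon\cos x_i$ has $\nu_k\ge c\varepsilon$, which suffices.

Otherwise, choose $k$ disjoint blocks of $m$ inputs and give each block one extra neuron. On each block let $g$ be the centered version of $\frac12\sqrt{m+|x|^2}$. It is even, it is $\frac12$-Lipschitz, and its Hessian norm is at most $\delta=m^{-1/2}$. The central limit theorem gives $\|g\|_2\ge1/5$ for large $m$.

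Apply Theorem 2(b) on each block with $\theta=\min\{1,c\varepsilon\log m\}$, and leave any remaining coordinates fixed. The direct sum is $\varepsilon$-isometric. The $k$ new outputs have independent residuals, each of norm at least $\theta(1/5-m^{-1/8})\ge\theta/10$. Hence $\nu_k\ge\theta/10$. ∎

## 5 Discussion

The results separate two ideas that the study of orthogonal training tends to join. Orthogonal weights with trainable gains can approximate any diffeomorphism at sufficient depth. A uniformly isometric Jacobian restricts the network in the ways quantified by Theorems 1–3.

Theorem 4 complements the bound of Sokół and Park [5], which ties small curvature at initialization to a small Jacobian norm. A network with an unsaturated last layer that fits a non-Gaussian target from Gaussian inputs must either lose its isometry or acquire curvature of order at least $1/(q\varepsilon^2)$. This agrees in direction with the sharpening that they observed at small input variance. It does not describe the training trajectory.

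Assumption 1 is stronger than the isometry at typical inputs provided by mean field theory, and our conclusions need this strength. On $\mathcal E$ we have $\chi'=0$. Equation (7) below then shows that the twists used for Theorem 1 have Jacobians within $d^{-c}$ of orthogonal matrices at most data points, for some $c>0$. Their distortion occurs away from the data, where measurements on a training set would miss it.

Finally, Lemma 5 gives no bound on the depth and does not make the intermediate layers isometric. We have not shown that gradient descent finds the extremal networks, and we leave universality at $\beta=\pi/2$ open.

## 6 Appendix

### 6.1 Slopes: proof of Lemma 1

By invariance of domain, $f$ maps the open ball $B(x,2r)$ onto an open set. It maps the boundary of that ball to points at distance at least $2(1-\varepsilon)r$ from $f(x)$. Hence there are points $p_\pm$ with

$$f(p_\pm)=f(x)\pm rw,\qquad|p_\pm-x|\le r/(1-\varepsilon).$$

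Put $a_r(x)=(p_+-p_-)/(2r)$. Its norm lies between $(1+\varepsilon)^{-1}$ and $(1-\varepsilon)^{-1}$. For $y\in B_{10R}$,

$$\begin{aligned}4r\big(u(y)-u(x)\big)&=|f(y)-f(p_-)|^2-|f(y)-f(p_+)|^2\\&=|y-p_-|^2-|y-p_+|^2+O\big(\varepsilon(r^2+|y-x|^2)\big).\end{aligned}$$

The main term is affine in $y$, with gradient $4r\,a_r(x)$. Setting $y=x$ shows that its value at $x$ is $O(\varepsilon r^2)$. This proves (2).

Suppose $r/4\le r'\le4r$ and $|x-x'|\le4r$. The two affine approximations then differ by $O(\varepsilon r)$ on $B(x,r)$, so their slopes differ by $O(\varepsilon)$. For (3), pass dyadically from scale $r$ to scale $\max\{r,|x-x'|/4\}\le R$, move from $x$ to $x'$, and pass dyadically to scale $r'$. ∎

### 6.2 Smoothing: proof of Lemma 2

We give a direct form of Ilmanen's insertion lemma [19]. Work in $\mathbb R^d$, put $D=B_{2R}\cap\mathbb R^d$, and for $x\in D$ let

$$\ell_x(y)=u(x)+a_r(x)\cdot(y-x).$$

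For $x,x'\in D$, put $s=r+|x-x'|\le5R$. By (2), $|\ell_x-\ell_{x'}|\le C\varepsilon s^2/r$ on $B(x,s)$. Since this difference is affine, for every $y\in\mathbb R^d$ we obtain

$$|\ell_x(y)-\ell_{x'}(y)|\le\frac{C\varepsilon}r\big(s^2+s|y-x|\big)\le\kappa\big(r^2+|y-x|^2+|y-x'|^2\big),$$

with $\kappa=C\varepsilon/r$. Therefore the functions

$$U_-(y)=\sup_{x\in D}\big[\ell_x(y)-\kappa(r^2+|y-x|^2)\big],\qquad U_+(y)=\inf_{x\in D}\big[\ell_x(y)+\kappa(r^2+|y-x|^2)\big]$$

satisfy $U_-\le U_+$ everywhere. On $D$, both are within $\kappa r^2$ of $u$. Moreover, $U_-+\kappa|y|^2$ is convex and $U_+-\kappa|y|^2$ is concave.

Let $W$ be the convex envelope of $V=U_++\kappa|y|^2$. Then $U_-+\kappa|y|^2\le W\le V$. The function $V$ satisfies

$$V(y+h)+V(y-h)-2V(y)\le4\kappa|h|^2 .$$

The envelope $W$ inherits this inequality: translate by $\pm h$ each convex combination in its definition. Hence $g=W-\kappa|y|^2$ lies between $U_-$ and $U_+$, and its second differences have absolute value at most $2\kappa|h|^2$.

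Mollify $g$ with an even kernel supported in the ball of radius $r$. The result $g_r$ has $\|\nabla^2g_r\|\le2\kappa$, and $|g_r-u|\le2\kappa r^2$ on $D$. For $x\in B_R\cap\mathbb R^d$, comparing its Taylor expansion with (2) on $B(x,r)\subset D$ gives the gradient estimate. ∎

### 6.3 Rate of turning: proof of Lemma 3

We may assume that $\varepsilon$ is small. Put $T=\lceil\varepsilon^{-1/3}\rceil$, so that $\varepsilon^2T^3=O(\varepsilon)$. It suffices to prove

$$\angle(a_r,a_{r'})\le2\varepsilon T+C\varepsilon\qquad\text{when }r'=e^Tr. \tag{5}$$

The lemma follows by adding (5) over consecutive windows and using (3) on the last, incomplete one.

Let $e_1=a_r/|a_r|$, and choose a unit vector $e_2\perp e_1$ with $a_{r'}\in\operatorname{span}(e_1,e_2)$. By (3), $|a_{r'}-a_r|\le C\varepsilon T$. The angle in (5) is thus at most $|a_{r'}\cdot e_2|+C\varepsilon$.

*First harmonics.* Put $e(\theta)=e_1\cos\theta+e_2\sin\theta$ and $r_j=re^{j/T}$ for $0\le j\le T^2$. Decompose

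$$\frac{f(x+r_je(\theta))-f(x)}{r_j}=A_je(\theta)+\zeta_j(\theta),$$

where $A_j$ is a linear map on $\operatorname{span}(e_1,e_2)$ and $\zeta_j$ is orthogonal to $\cos\theta$ and $\sin\theta$. Lemma 1, applied to every unit readout, gives

$$|\zeta_j|\le C\varepsilon,\qquad\|A_{j+1}-A_j\|\le C\varepsilon,\qquad\|A_j-A_0\|\le C\varepsilon T,$$

and $w\cdot A_je_i=a_{r_j}\cdot e_i+O(\varepsilon)$. Assumption 1 then gives $A_j^\top A_j=I+O(\varepsilon)$.

*Adjacent circles.* Define the antisymmetric form

$$\Omega(A,B)=Ae_1\cdot Be_2-Ae_2\cdot Be_1 .$$

Let $s=1/T$, and choose $\psi\in(0,\pi/2)$ with $\cos\psi=1/\cosh s$, so that $\sin\psi=\tanh s$. The two points $y_\pm=x+r_{j+1}e(\theta\pm\psi)$ have the same squared distance $2r_jr_{j+1}(\cosh s-\cos\psi)$ from $y=x+r_je(\theta)$. Hence

$$\Big||f(y)-f(y_-)|^2-|f(y)-f(y_+)|^2\Big|\le8\varepsilon r_jr_{j+1}(\cosh s-\cos\psi).$$

Average the difference inside the absolute value over $\theta$. The terms $|f(y_\pm)-f(x)|^2$ cancel, and distinct harmonics are orthogonal. The average therefore equals

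$$2r_jr_{j+1}\big[\sin\psi\;\Omega(A_j,A_{j+1})+O(\varepsilon^2)\big].$$

Since $(\cosh s-\cos\psi)/\sin\psi=\sinh s$, we obtain

$$|\Omega(A_j,A_{j+1})|\le4\varepsilon\sinh(1/T)+C\varepsilon^2T.$$

*Summation.* Put $B=A_{T^2}-A_0$. By antisymmetry,

$$\Omega(A_0,B)=\sum_{j<T^2}\big[\Omega(A_j,A_{j+1})+\Omega(A_0-A_j,A_{j+1}-A_j)\big].$$

Each of the second terms is $O(\varepsilon^2T)$. Summing the $T^2$ terms gives

$$|A_0e_1\cdot Be_2-A_0e_2\cdot Be_1|\le4\varepsilon T+C\varepsilon .$$

The columns of both $A_0$ and $A_{T^2}$ are orthogonal up to $O(\varepsilon)$, and $\|B\|^2=O(\varepsilon)$. Thus

$$A_0e_1\cdot Be_2+A_0e_2\cdot Be_1=O(\varepsilon).$$

Together, these two estimates give $|A_0e_1\cdot Be_2|\le2\varepsilon T+C\varepsilon$.

Finally, $w\cdot A_0e_1$ and $|A_0e_1|$ both equal $1+O(\varepsilon)$, so $|w-A_0e_1|\le C\sqrt\varepsilon$. Using $a_r\cdot e_2=0$,

$$a_{r'}\cdot e_2=w\cdot Be_2+O(\varepsilon)=A_0e_1\cdot Be_2+O(\varepsilon^{3/2}T+\varepsilon).$$

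This proves (5). ∎

### 6.4 The upper bound in Theorem 1(a)

By scaling, take $|w|=1$. Let $g=g_1$ be given by Lemma 2. On $B_R\cap\mathbb R^d$ we have $|\nabla g|\le1+C\varepsilon$, and $\|\nabla^2g\|\le C\varepsilon$ everywhere. With (1), this gives

$$\|u(X)-g(Z)\|_2\le C\varepsilon,\qquad\mathbb E|\nabla g(Z)|^2\le1+C\varepsilon. \tag{6}$$

Let $e$ be the direction of $a_{\sqrt d}(0)$. For $|x|\le2\sqrt d$, Lemma 3 and (3) give

$$\angle(a_1(x),e)\le(2\varepsilon+C\varepsilon^{4/3})\log\sqrt d+C\varepsilon^{2/3}=\beta+o(1).$$

All $o(1)$ terms are uniform in $f$ and $w$. Since $N=d$, we have $\nabla g=a_1+O(\varepsilon)$ at these points. Their Gaussian measure tends to 1. Using (6) on the complement,

$$|\mathbb E\nabla g(Z)|\ge e\cdot\mathbb E\nabla g(Z)\ge\cos\beta-o(1).$$

The linear part of $g(Z)$ has variance $|\mathbb E\nabla g|^2$. In the Hermite expansion, $\mathbb E|\nabla g|^2$ weights the squared norm of the degree $j$ component by $j$. The nonlinear part therefore has variance at most

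$$\tfrac12\big(\mathbb E|\nabla g|^2-|\mathbb E\nabla g|^2\big)\le\tfrac12\sin^2\beta+o(1).$$

Because $\cos\beta>0$, the total variance is bounded away from zero. Equations (1) and (6) now give

$$\mathcal N(u(X))\le\frac{\frac12\sin^2\beta}{\cos^2\beta+\frac12\sin^2\beta}+o(1).\qquad∎$$

### 6.5 Proof of Theorem 2(a)

Let $1\le r\le\sqrt d$. On the data, Lemma 2 and (3) give

$$|u-g_1|\le C\varepsilon,\qquad|\nabla g_1-\nabla g_r|\le C\varepsilon\log(er),\qquad|\nabla g_r|\le1+C\varepsilon .$$

By Assumption 2, $u(X)$ is within $C\varepsilon\log(er)$ in $L^2$ of $g_r(X)$ plus a constant. The choice $r=\max\{1,C\varepsilon/\delta\}$ proves the claim if it is at most $\sqrt d$.

Otherwise, take $r=\sqrt d$ and $a=\mathbb E\nabla g_r(X)$. Two applications of Assumption 2 give

$$\operatorname{Var}\big(g_r(X)-a\cdot X\big)\le\mathbb E\|\nabla^2g_r\|_F^2\le C\varepsilon^2 .$$

An affine function with slope $a$ then satisfies the claim. ∎

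### 6.6 Proof of Theorem 3(a)

For $x\in\mathbb R^d$, let $f_r(x)$ be the average of $f$ over the $d$-dimensional ball of radius $r=\sqrt k$ about $x$. By (2) and symmetry, $|f_r-f|\le C\varepsilon r$ on the data. If $\vartheta$ is uniform on the unit sphere of $\mathbb R^d$, the divergence theorem gives

$$Df_r(x)=\frac dr\,\mathbb E\big[f(x+r\vartheta)\vartheta^\top\big].$$

Let $Q:\mathbb R^d\to\mathbb R^N$ be a partial isometry of rank $j\le k$, with initial space $E$. Write $\vartheta=\vartheta_\perp+\lambda v$, where $\vartheta_\perp\perp E$, the vector $v\in E$ has unit length, and $\lambda\ge0$. Then $\mathbb E\lambda^2=j/d$. Symmetrizing in $v$, with $y=x+r\vartheta_\perp$, we get

$$\langle Df_r(x),Q\rangle=d\,\mathbb E\Big[\lambda^2\;Qv\cdot\frac{f(y+r\lambda v)-f(y-r\lambda v)}{2r\lambda}\Big].$$

Apply Lemma 1 to the unit readout $Qv$. When $x$ is replaced by another data point $x'$, the factor multiplying $\lambda^2$ changes by at most

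$$C\varepsilon\big(1+\log(1+|x-x'|/(r\lambda))\big).$$

Under the probability weight $d\lambda^2/j$, the mean of $1/\lambda$ is at most $\sqrt{d/j}$. Now use Jensen's inequality and maximize over $Q$. By Ky Fan's formula, the singular values of $M=Df_r(x)-Df_r(x')$ satisfy

$$s_j(M)\le\frac1j\sum_{i\le j}s_i(M)\le C\varepsilon\Big(1+\log\Big(1+|x-x'|\sqrt{\frac d{jk}}\Big)\Big).$$

Take $x=X$ and $x'=X'$ to be independent copies of the data. Assumption 2 gives $\mathbb E|X-X'|\le\sqrt{2d}$. The function $z\mapsto(1+\log(1+z))^2$ is concave on $[0,\infty)$, so

$$\mathbb Es_j(M)^2\le C\varepsilon^2\log^2(ed/j).$$

Let $P$ be an orthogonal projection of rank $k$ on $\mathbb R^N$, and put $A=\mathbb EDf_r(X)$. By Assumption 2,

$$\operatorname{tr}\operatorname{Cov}\big(P(f_r(X)-AX)\big)\le\tfrac12\mathbb E\|PM\|_F^2\le\tfrac12\sum_{j\le k}\mathbb Es_j(M)^2\le C\varepsilon^2k\log^2(ed/k).$$

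Replacing $f_r$ by $f$ costs at most $C\varepsilon\sqrt k$ in $L^2$. The least-squares residual is no larger, so $\operatorname{tr}(P\Sigma)\le C\varepsilon^2k\log^2(ed/k)$. Taking $P$ to project onto the leading $k$ eigenvectors of $\Sigma$ finishes the proof. ∎

### 6.7 Proof of Theorem 4

Take $|w|=1$ and $g=g_1$. The estimate (6) holds at every width, so it suffices to show that $\gamma(g(Z))\le C\varepsilon$. The principle that a small Hessian implies near Gaussianity is due to Chatterjee [20]. We use a martingale coupling in the manner of [21].

Let $(Z_t)$ be a Brownian motion in $\mathbb R^d$ with $Z_1=Z$. Itô's formula gives

$$g(Z)=\mathbb Eg(Z)+\int_0^1m_t\cdot dZ_t,\qquad m_t=\mathbb E[\nabla g(Z_1)\mid Z_t].$$

The vector $m_t$ is a $C\varepsilon$-Lipschitz function of $Z_t$. The Gaussian Poincaré inequality therefore gives $\operatorname{Var}|m_t|\le C\varepsilon^2$.

Let $n_t=m_t/|m_t|$, taken to be a fixed unit vector where $m_t=0$. By Lévy's characterization, $\int n_t\cdot dZ_t$ is a Brownian motion. Hence

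$$Y=\mathbb Eg(Z)+\int_0^1\big(\mathbb E|m_t|\big)\,n_t\cdot dZ_t$$

is Gaussian. Itô's isometry gives

$$\mathbb E(g(Z)-Y)^2=\int_0^1\operatorname{Var}|m_t|\,dt\le C\varepsilon^2 .$$

Scaling proves $\gamma(\hat y)\le C\varepsilon|w|$ for all $w$.

Since $\gamma(y)\le\|\hat y-y\|_2+\gamma(\hat y)$, the bound on $|w|$ follows. For the FIM we may assume $w^g\ne0$. Perturb the bias $b^L$ in the unit direction $w^g/|w^g|$. The derivative of $\hat y$ in this direction is

$$\frac1{|w^g|}\sum_i(w_i^g)^2\phi'(h_i^L),$$

and its mean is at least $\tau|w^g|$. Therefore $\lambda_{\max}(G)\ge\tau^2|w^g|^2=\tau^2|w|^2/q$. ∎

### 6.8 Twists: proof of Lemma 4

Outside the support of $\omega$, the map $F$ is the identity. On that support,

$$|p|^2\le2,\qquad\delta\rho\le\delta^\eta,\qquad|\xi|\le\sqrt2\rho,\qquad|\nabla\rho|\le\sqrt2 .$$

First differentiate with $p$ and $\omega$ held fixed, using $dg=p\cdot dx$. Then $D\xi=K$, and the resulting Jacobian is

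$$I+\int_0^\omega e^{sK}K\,ds=e^{\omega K},$$

which is orthogonal.

The variation of $\omega$ adds $e^{\omega K}\xi(\nabla\omega)^\top$, where $\nabla\omega=\Lambda\chi'\nabla\rho+O(\delta\|\Lambda'\|_\infty)$. The variation of $p$ adds $O(\delta\rho\|\Lambda\|_\infty)$, because $K$ is skew and so $\|D(e^{sK})\|\le s\delta$. Hence

$$DF=e^{\omega K}(I+M)+O\big(\delta^\eta(\|\Lambda\|_\infty+\|\Lambda'\|_\infty)\big),\qquad M=\Lambda\chi'(\rho)\,\xi(\nabla\rho)^\top. \tag{7}$$

Since $\|M\|\le C\|\Lambda\|_\infty/\log(1/\delta)$, the singular values of $DF$ satisfy the bound in (i).

In case (ii), we have $\nabla\rho=(gp,t)/\rho$, and therefore

$$|\xi||\nabla\rho|\le(1+\eta)\rho,\qquad|\xi\cdot\nabla\rho|=\frac{|gt|\,\big|1-|p|^2\big|}\rho\le\eta\rho .$$

The symmetric part of $\xi(\nabla\rho)^\top$ has norm at most $\frac12(|\xi||\nabla\rho|+|\xi\cdot\nabla\rho|)$. The singular values of $I+M$ thus differ from 1 by at most

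$$\frac{(1+2\eta)\|\Lambda\|_\infty}{2(1-3\eta)\log(1/\delta)}+O(\|M\|^2).$$

For small $\delta$, the quadratic term and the error in (7) are absorbed into the factor $1+C\eta$. In both cases, Hadamard's theorem turns the singular value bounds into the stated global conclusion. ∎

### 6.9 Realization: proof of Lemma 5

Let $\mathcal S$ be the closure, in $C^1$ on compact sets, of the finite compositions of coordinatewise tanh and similarities $x\mapsto\sigma Ox+b$. It is closed under composition.

Each such finite composition is a limit of feature maps of orthogonal tanh networks. To see this, absorb $1/\sqrt q$ into the first gain, and replace the final similarity $S$ by $\tanh(\sqrt q\,S)/\sqrt q$, with $q\to0$. It therefore suffices to show that $\mathcal S$ contains every smooth diffeomorphism.

As $s\to0$,

$$\frac{\tanh(sx_i+b_i)-\tanh b_i}s=\operatorname{sech}^2(b_i)\big(x_i-s\tanh(b_i)x_i^2+O(s^2)\big). \tag{8}$$

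Thus $\mathcal S$ contains all positive diagonal maps. By the singular value decomposition, it contains all invertible affine maps.

Let $\mathfrak g$ be the set of polynomial vector fields $v$ for which $\mathcal S$ contains families $\mathrm{id}\pm sv+o(s)$ as $s\downarrow0$, with the error measured in $C^1$ on compact sets. Composition shows that $\mathfrak g$ is a vector space. It is invariant under conjugation by any polynomial automorphism that lies in $\mathcal S$ together with its inverse. By convergence of Euler's method, complete flows of fields in $\mathfrak g$ belong to $\mathcal S$.

The space $\mathfrak g$ contains the affine fields. By (8), it also contains $x_1^2e_1$. Linear conjugation gives the fields $(a\cdot x)^2b$ with $a\cdot b=1$, and these span the homogeneous quadratic fields.

In particular, $\mathcal S$ contains the shear flows of $v_1=x_1^2e_2$ and $v_2=x_2e_1$. Conjugating a polynomial field by either flow gives a polynomial in the flow time. Its linear coefficient shows that $\mathfrak g$ is closed under brackets with $v_1$ and $v_2$.

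Suppose that $\mathfrak g$ contains all homogeneous fields of degree $j\ge2$. With $[v,v']=Dv'\,v-Dv\,v'$, we have

$$\begin{aligned}{}[x_1^je_1,v_1]&=2x_1^{j+1}e_2,\\ [x_1^{j-1}x_2e_1,v_1]&=2x_1^jx_2e_2-x_1^{j+1}e_1,\\ [v_2,x_1^{j+1}e_2]&=(j+1)x_1^jx_2e_2-x_1^{j+1}e_1 .\end{aligned}$$

All three fields lie in $\mathfrak g$, and hence so does $x_1^{j+1}e_1$. Its linear conjugates span the homogeneous fields of degree $j+1$. By induction, $\mathfrak g$ contains every polynomial field.

Finally, let $f$ be a smooth diffeomorphism. After composing with an affine map, we may assume that $f(0)=0$ and $Df(0)=I$. Then $f(tx)/t$ is a smooth isotopy from the identity to $f$, generated by a smooth time-dependent vector field. On a compact neighborhood of the trajectories of a given ball, approximate this field in $C^1$ by a polynomial field that is piecewise constant in time. Euler steps taken from $\mathcal S$ then approximate $f$ in $C^1$ on that ball. ∎
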